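# Plug-and-Play Assignment of Monotone Voltage–Current Characteristics from Pointwise Port-Hamiltonian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converter in a DC microgrid does not know at which point of its voltage–current characteristic the network will settle. Passivity-based plug-and-play control therefore needs one controller that is passive at all of these points, whereas port-Hamiltonian design delivers one controller per point. We show how to pass from the latter to the former for nonlinear units with any number $m$ of ports. Let a compact monotone characteristic be given. Suppose that on its convex hull state feedback yields a regular family of strictly damped port-Hamiltonian closed loops with strongly convex Hamiltonians. We construct a single controller with $3m+1$ states that is globally passive at every point of the characteristic and respects the input constraints. A connected microgrid of such units, RL lines and passive loads, one of them strictly passive, is globally asymptotically stable whenever its static equations have a solution on the characteristics. Monotonicity is necessary, and designs on the characteristic alone do not suffice in general. For bounded signals, a minimax formula determines exactly which characteristics can be passivated up to an arbitrarily small power leak. For averaged one-port converters with linear components and strictly positive real admittance at fixed duty ratio, a piecewise smooth arc of steady states can be assigned if and only if it is monotone.

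## I. Introduction

DC microgrids connect sources, storage devices and loads through power converters, and their composition changes during operation. The primary controller of a converter has two tasks. It imposes a static relation between voltage and current, such as a constant voltage, a droop, a dead band, or a current or power limit [2]. It must also keep the network stable without knowing the network.

Passivity is the standard tool for the second task [1], [3]. Strehle et al. [1] use *interconnection and damping assignment passivity-based control* (IDA-PBC) [4] to make a buck converter with its load strictly passive at one operating point. Since the network current is unknown, they then add *integral action* (IA) through the state transformation of [5]. They aim at a constructive procedure that carries over to other systems, and they leave the operational constraints of the converter open.

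The difficulty lies in the second step. Once a current limit or a droop is present, neither the voltage nor the current of the operating point is known locally. One controller must then be passive at every point of the characteristic. This property is called *equilibrium-independent passivity* (EIP) [6], [7]. Existing results do not provide it in general, for three reasons.

(D1) *They treat particular structures.* The designs in [1], [3] use the linearity of the unconstrained buck converter. The IA of [5], [8] requires a suitable change of coordinates and regulates an output to a constant. The boost converter design in [9] uses time derivatives and is local for ZIP loads. The leaky PID-PBC of [10] is global and tolerates saturation, but its droop results from the controller gains and is not a freely prescribed curve.

(D2) *They assume EIP or change the port.* The conditions in [11], [12] verify EIP for a given system. The projected integrator of [13] starts from an incrementally passive plant. The passivation in [14] replaces input and output by combinations of both, whereas a network is attached to the physical voltage and current.

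(D3) *Their gains depend on the network.* Low-gain integral control [15] applies to general stable plants, but in a microgrid the plant includes all other units.

In this paper, we show that the second step can be carried out once and for all. The pointwise feedback is kept, and its setpoint moves in a convex set whose coordinates are voltage, current and *power*. In these coordinates, the supply rates of all operating points form an affine family, and monotonicity turns into dissipation.

In summary, the contributions are the following.

(a) Regular, strictly damped IDA-PBC designs on the convex hull of a compact monotone characteristic (Assumption 1) yield one explicit controller that is globally passive on the whole characteristic (Theorem 1). The unit may be nonlinear, have several ports and have a constrained input.

(b) The hull cannot be replaced by the characteristic itself (Proposition 3). For bounded signals, we find the exact condition for passivation up to an arbitrarily small power leak (Theorem 2).

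(c) For one-port converters with linear components and strictly positive real admittance at fixed duty ratio, monotonicity is the only obstruction to assigning a piecewise smooth arc of steady states (Theorem 3).

As in [1], converter models are averaged and loads must be passive. Each controller uses a model of its own unit and a sufficiently small gain, which depends on that unit alone.

Two ingredients are borrowed from other fields. The lifting and Lemma 1 are classical in monotone operator theory [16], [17]. The projected gradient argument comes from online optimization [18], and the proof of Theorem 2 follows the idea of Blackwell approachability [19], [20]. To our knowledge, they have not been used to synthesize EIP.

## II. Preliminaries and Basic Procedure

### A. Passivity on a Characteristic

A *unit* is a system

$$\dot x=f(x,u,d),\qquad z=h(x,u),\tag{1}$$

with state $x\in\mathbb R^n$, control input $u\in\mathcal U$, and locally Lipschitz $f,h$. The port variables $d,z\in\mathbb R^m$ connect it to the network, and $d$ cannot be chosen by the controller. An *operating point* is a pair $\bar o=(\bar d,\bar z)$. A *characteristic* is a nonempty compact set $\Gamma\subset\mathbb R^{2m}$. It is *monotone* if

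$$(d-d')^\top(z-z')\ge0\qquad\text{for all }(d,z),(d',z')\in\Gamma .$$

Except in Theorem 2, controllers give a locally Lipschitz closed loop whose state $\zeta$ evolves in a closed set, with $u$ a function of $\zeta$.

**Definition 1.** A controller *assigns* $\Gamma$ if, for every $\bar o\in\Gamma$, the closed loop has an equilibrium $\bar\zeta$ with port values $\bar o$ and the following properties.

1. There are a continuous $\psi\ge0$ and a locally Lipschitz, radially unbounded $S$, positive definite about $\bar\zeta$, such that along all solutions, almost everywhere,
$$\dot S\le(d-\bar d)^\top(z-\bar z)-\psi(\zeta).\tag{2}$$
2. The only solution with $(d,z)\equiv\bar o$ and $\psi\equiv0$ is $\zeta\equiv\bar\zeta$.

The storage $S$ may depend on $\bar o$, but the controller may not.

### B. Lifted Operating Points

Define the compact convex sets

$$\mathcal O=\operatorname{conv}\Gamma,\qquad \mathcal K=\operatorname{conv}\{(\bar d,\bar z,\bar d^\top\bar z):(\bar d,\bar z)\in\Gamma\}.\tag{3}$$

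We write $p=(o,w)\in\mathcal K$ with $o=(d_o,z_o)\in\mathcal O$. The lift of $\bar o\in\Gamma$ is $\bar p=(\bar d,\bar z,\bar d^\top\bar z)$. For given port values $(d,z)$, let

$$g(p)=w-d_o^\top z_o,\qquad s(p)=(d-d_o)^\top(z-z_o)+g(p).\tag{4}$$

Then $g(\bar p)=0$, and $s(\bar p)$ is the supply rate in (2). The product $d_o^\top z_o$ cancels in $s(p)$. Hence $s$ is affine in $p$, with

$$s(\bar p)-s(p)=(z,d,-1)^\top(p-\bar p).\tag{5}$$

**Lemma 1.** If $\Gamma$ is monotone, then $g\ge0$ on $\mathcal K$.

*Proof.* For a convex combination $p=\sum_j\mu_j(d_j,z_j,d_j^\top z_j)$,

$$g(p)=\tfrac12\sum_{j,l}\mu_j\mu_l(d_j-d_l)^\top(z_j-z_l)\ge0.\qquad\blacksquare$$

### C. Basic Procedure

We first reduce microgrid stability to the assignment of characteristics. A feedback designed for the setpoint $o$ is passive at $o$. By Lemma 1, it is also dissipative with respect to $s(p)$. We then move $p$ so that an additional storage term accounts for the difference (5), for all $\bar p$ at once.

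All quantities are in per unit. The time base is arbitrary and serves as the time constant of the filters below. The symbol $\mathbb I$ denotes an identity matrix.

## III. Modeling

### A. Units

A unit delivers the current $I\in\mathbb R^m$ to a bus with voltage $V\in\mathbb R^m$. The case $m=1$ is a unipolar grid, and $m=2$ covers a bipolar one. If the unit ends in an inductor, we set $(d,z)=(-V,I)$. If it contains the bus capacitor, as in [1], we set $(d,z)=(-I,V)$. In both cases the supply rate in (2) is $-(V-\bar V)^\top(I-\bar I)$, and it is unaffected by a shift of the origin.

For $m=1$, monotonicity means that the delivered current does not rise with the voltage. A multi-port example is any compact part of the relation

$$V^*-V-R_{\rm d}I\in N_{\mathcal I}(I),$$

where $R_{\rm d}\succeq0$ is a droop matrix and $N_{\mathcal I}$ is the normal cone of a closed convex set of permitted currents.

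The main instance of (1) is the averaged converter

$$\dot x=[J(u)-R(u)]\nabla H(x)+E(u)+k(u)d,\qquad z=k(u)^\top\nabla H(x).\tag{6}$$

Here $u$ collects the duty ratios, $E$ represents the sources, $J=-J^\top$, $R=R^\top\succeq0$, and all data are smooth.

### B. Lines and Loads

Buses and lines obey

$$C_i\dot V_i=I_i-I_{{\rm L}i}(V_i)-\sum_jI_{ij},\qquad L_{ij}\dot I_{ij}=-R_{ij}I_{ij}+V_i-V_j,\tag{7}$$

with $I_{ji}=-I_{ij}$ and symmetric $L_{ij},R_{ij}\succ0$. We set $C_i=0$ if the unit contains the capacitor. Otherwise $C_i=C_i^\top\succ0$. A bus without a unit has $I_i=0$.

The loads $I_{{\rm L}i}$ are locally Lipschitz and unknown to the controllers. A load is *passive at* $\bar V$ if

$$(V-\bar V)^\top\big(I_{\rm L}(V)-I_{\rm L}(\bar V)\big)\ge0\quad\text{for all }V.\tag{8}$$

It is *strictly passive* there if the inequality is strict for $V\ne\bar V$. The two-tier Z/ZIP load of [1], joined continuously at $0.7V_0$, is strictly increasing under the condition $0.49Y_{\rm L}V_0^2>P_{\rm L}$ given there. It is then strictly passive at every voltage.

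## IV. Problem Formulation

A *static solution* is a constant solution of (7) in which the port values of each unit lie on its characteristic $\Gamma_i$. The following is the usual modular argument [1], [7].

**Proposition 1.** Consider a connected microgrid in which every unit has a controller that assigns $\Gamma_i$. Suppose there is a static solution at which all loads are passive and at least one is strictly passive. Then the corresponding equilibrium is globally asymptotically stable.

*Proof.* Let tildes denote deviations from the static solution, and set

$$H_{\rm MG}=\sum_iS_i+\tfrac12\sum_i\tilde V_i^\top C_i\tilde V_i+\tfrac12\sum_{\rm lines}\tilde I_{ij}^\top L_{ij}\tilde I_{ij}.$$

This function is positive definite and radially unbounded. By (2) and (7),

$$\dot H_{\rm MG}\le-\sum_i\psi_i-\sum_i\tilde V_i^\top\tilde I_{{\rm L}i}-\sum_{\rm lines}\tilde I_{ij}^\top R_{ij}\tilde I_{ij}\le0 .$$

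On an invariant set where this bound vanishes, $\tilde I_{ij}\equiv0$. The line equations make all $\tilde V_i$ equal, and the strictly passive load makes them zero. The bus equations give $\tilde I_i\equiv0$, and Definition 1 gives $\zeta_i\equiv\bar\zeta_i$. LaSalle's principle completes the proof. ∎

**Remark 1.** For $m=1$, the existence of a static solution can also be ensured locally. Let each $\Gamma_i$ be a monotone arc from a point with $V=V_{\max}$, $I\le0$ to a point with $V=0$, $I\ge0$. Assume $I_{{\rm L}i}(0)=0\le I_{{\rm L}i}(V_{\max})$, and use the arc $I=0$ at buses without a unit. The static current balance at bus $i$ is then nonpositive at the first end of its arc and nonnegative at the second. The Poincaré–Miranda theorem gives a static solution for every topology.

**Proposition 2.** Only monotone characteristics can be assigned. Moreover, for $m=1$, if the steady states of a controlled unit contain a non-monotone set, then some strictly passive affine load admits two distinct steady states.

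*Proof.* The first claim is known [6]. It follows by evaluating (2) for one point of $\Gamma$ at the equilibrium belonging to another. For the second, take two steady states with $(V-V')(I-I')>0$. The straight line through them has positive slope and is the required load. ∎

Two problems remain:

(P1) Construct a controller that assigns a given monotone $\Gamma$.

(P2) Determine what this requires of the unit.

## V. Plug-and-Play Control Design

Sections V-A and V-B address (P1). Sections V-C and V-D address (P2).

### A. Pointwise Designs

We start from the outcome of an IDA-PBC design for a known operating point.

**Assumption 1.** For each $o\in\mathcal O$, a feedback $u=\beta(x,o)\in\mathcal U$ turns (1) into

$$\dot x=[J_{\rm c}(x,o)-R_{\rm c}(x,o)]\,e+k(o)(d-d_o),\qquad z-z_o=k(o)^\top e,\tag{9}$$

where $e=\nabla_xH_{\rm c}(x,o)$. For some $r>0$, the following hold.

1. The matrices $J_{\rm c}=-J_{\rm c}^\top$ and $R_{\rm c}=R_{\rm c}^\top\succeq r\mathbb I$ are bounded.
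2. The function $H_{\rm c}$ is $C^2$ in $(x,o)$ and satisfies $\nabla_x^2H_{\rm c}\succeq r\mathbb I$. Its minimum over $x$ is zero and is attained at $x^*(o)$.
3. The matrix $k(o)$ is $C^1$ and has rank $m$, and $\beta$ is locally Lipschitz in $(x,o)$.

Derivatives in $o$ are taken within the affine hull of $\mathcal O$. By the implicit function theorem, $x^*$ is $C^1$.

**Remark 2.** For the converter (6), Assumption 1 can be checked statically. Let $H$ be strongly convex, $R(u)\succ0$ and $\operatorname{rank}k(u)=m$. Suppose each $o\in\mathcal O$ belongs to a steady state $x^*(o)$ with admissible duty ratios $u^*(o)$, both smooth in $o$. Subtracting the steady-state equations from (6) gives (9) with $\beta=u^*(o)$ and the shifted Hamiltonian of [21],

$$H_{\rm c}=H(x)-H(x^*)-\nabla H(x^*)^\top(x-x^*).$$

No condition on the zero dynamics from $u$ to the port is involved.

We write $\varepsilon=d-d_o$, $y=z-z_o$ and $\tilde x=x-x^*(o)$. The damping in (9) does not dominate $\varepsilon$. It does dominate the output of the filter

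$$\dot v=\varepsilon-v ,\tag{10}$$

as the next lemma shows. Let $\chi=(e,v)$.

**Lemma 2.** Under Assumption 1, there are $\alpha>0$ and a $C^1$ function $W(x,v,o)$, vanishing for $\chi=0$, such that along (9), (10) with a moving setpoint,

$$W\ge\alpha(|\tilde x|^2+|v|^2),\qquad \dot W\le\varepsilon^\top y-\alpha|\chi|^2+\nabla_oW^\top\dot o .\tag{11}$$

For every $M>0$ there is a constant $c_M$ with $|\nabla_oW|\le c_M|\chi|$ whenever $|\chi|\le2M$.

*Proof.* Strong convexity gives $r|\tilde x|\le|e|$ and $H_{\rm c}\ge\frac r2|\tilde x|^2$. Put

$$k^+=(k^\top k)^{-1}k^\top,\qquad\eta=v-k^+\tilde x .$$

For frozen $o$, the input $\varepsilon$ cancels in $\dot\eta=-v-k^+(J_{\rm c}-R_{\rm c})e$. Hence, for some $c_0>0$,

$$\eta^\top\dot\eta\le-\tfrac12|v|^2+c_0|e|^2,\qquad \dot H_{\rm c}\le\varepsilon^\top y-r|e|^2 .$$

Therefore $W=H_{\rm c}+\frac\mu2|\eta|^2$ with $\mu=r/(2c_0)$ satisfies (11) for small $\alpha$.

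Differentiating $H_{\rm c}(x^*(o),o)=0$ shows that $\nabla_oH_{\rm c}$ vanishes at $x=x^*(o)$. The set $\{|\chi|\le2M,\ o\in\mathcal O\}$ is compact. On it, $|\nabla_oH_{\rm c}|$ is thus at most a constant times $|\tilde x|$, and $\partial\eta/\partial o$ is bounded. Since $|\tilde x|$ and $|\eta|$ are at most constants times $|\chi|$, the last claim follows. ∎

### B. Addition of Setpoint Dynamics

The controller has the states $v\in\mathbb R^m$ and $p=(d_o,z_o,w)\in\mathcal K$:

$$\begin{aligned}
u&=\beta(x,o),\\
\dot v&=d-d_o-v,\\
\dot p&=\theta\,\big[\operatorname{proj}_{\mathcal K}(p+\kappa F)-p\big],\qquad F=(z,\ d_o+v,\ -1).
\end{aligned}\tag{12}$$

Here $\operatorname{proj}_{\mathcal K}$ is the Euclidean projection, and

$$\theta=\min\{1,\max\{0,\,2-|\chi|/M\}\}$$

halts the setpoint during large transients. The right-hand side is locally Lipschitz and uses no derivative of a measurement. The set $\mathcal K$ is invariant, because $\dot p$ points from $p$ towards a point of $\mathcal K$.

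**Theorem 1.** Let $\Gamma$ be compact and monotone, and let Assumption 1 hold. For every sufficiently large $M$ there is $\kappa_0>0$ such that (12) assigns $\Gamma$ for all $\kappa\in(0,\kappa_0]$. The input always lies in $\mathcal U$. For every $\bar o\in\Gamma$, the storage

$$S=W+\frac{|p-\bar p|^2}{2\kappa}+g(p)+v^\top(z_o-\bar z)\tag{13}$$

satisfies

$$\dot S\le(d-\bar d)^\top(z-\bar z)-g(p)-\frac\alpha2|\chi|^2 .\tag{14}$$

The bounds on $M$ and $\kappa$ depend only on $\Gamma$ and the pointwise designs.

*Proof.* **Choice of constants.** Let $\sigma=(y,v,0)$. Since $\nabla g=(-z_o,-d_o,1)$, we have

$$F=\sigma-\nabla g(p).\tag{15}$$

Choose $c_1$ with $|\sigma|\le c_1|\chi|$. Let $c_2=\max_{\mathcal K}|\nabla g|$, and let $D$ be the diameter of $\mathcal K$. Take first $M$ and then $\kappa$ such that

$$D\Big(\frac{c_1}M+\frac{c_2}{M^2}\Big)\le\frac\alpha4,\qquad \kappa\le\min\Big\{\frac\alpha2,\ \frac{\alpha}{(c_M+c_1+1)^2}\Big\}.\tag{16}$$

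None of these numbers depends on $\bar o$.

**Setpoint inequality.** Write $\Delta=\operatorname{proj}_{\mathcal K}(p+\kappa F)-p$, so that $\dot p=\theta\Delta$. Since $\bar p\in\mathcal K$, the projection satisfies

$$(\kappa F-\Delta)^\top(p+\Delta-\bar p)\ge0 .$$

Multiplying by $\theta/\kappa$ and inserting (15) in the term $F^\top\Delta$ gives

$$\frac{\rm d}{{\rm d}t}\Big[\frac{|p-\bar p|^2}{2\kappa}+g(p)\Big]\le\theta\Big[F^\top(p-\bar p)+\sigma^\top\Delta-\frac{|\Delta|^2}\kappa\Big].\tag{17}$$

**Supply identity.** By (10), $d=d_o+v+\dot v$. Thus (4) and (5) give

$$\varepsilon^\top y+F^\top(p-\bar p)+\dot v^\top(z_o-\bar z)=s(\bar p)-g(p).\tag{18}$$

**Dissipation.** Differentiating (13) and using (11), (17) and (18), we obtain

$$\begin{aligned}
\dot S\le{}&s(\bar p)-g(p)-\alpha|\chi|^2-(1-\theta)F^\top(p-\bar p)\\
&+\nabla_oW^\top\dot o+v^\top\dot z_o+\theta\sigma^\top\Delta-\theta|\Delta|^2/\kappa .
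\end{aligned}\tag{19}$$

If $\theta<1$, then $|\chi|>M$. In that case (15) and (16) imply

$$(1-\theta)\,|F^\top(p-\bar p)|\le D(c_1|\chi|+c_2)\le\frac\alpha4|\chi|^2 .$$

The second line of (19) vanishes if $\theta=0$. Otherwise $|\chi|<2M$, and by Lemma 2 that line is at most

$$\theta\Big[(c_M+c_1+1)|\chi||\Delta|-\frac{|\Delta|^2}\kappa\Big]\le\frac\kappa4(c_M+c_1+1)^2|\chi|^2\le\frac\alpha4|\chi|^2 .$$

This proves (14). By Lemma 1, $\psi=g+\frac\alpha2|\chi|^2$ is nonnegative.

**Definiteness.** Young's inequality gives $|v^\top(z_o-\bar z)|\le\kappa|v|^2+|p-\bar p|^2/(4\kappa)$. With $g\ge0$, (11) and (16),

$$S\ge\frac\alpha2(|\tilde x|^2+|v|^2)+\frac{|p-\bar p|^2}{4\kappa}.$$

Hence $S$ is radially unbounded and positive definite about $\bar\zeta=(x^*(\bar o),0,\bar p)$.

**Equilibrium and detectability.** At $\bar\zeta$ we have $F=-\nabla g(\bar p)$. The point $\bar p$ minimizes $g$ on the convex set $\mathcal K$, so $\Delta=0$. Thus $\bar\zeta$ is an equilibrium with port values $\bar o$.

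Finally, let $(d,z)\equiv\bar o$ and $\psi\equiv0$. From $e\equiv0$ we get $x=x^*(o)$ and $z_o=\bar z$. From $v\equiv0$ we get $d_o=\bar d$. Then $g=0$ gives $p=\bar p$. ∎

By Propositions 1 and 2, a characteristic satisfying Assumption 1 is therefore assignable exactly when it is monotone. The resulting controller needs no retuning when units, lines or passive loads are added or removed.

**Remark 3.** For $d=V^*-V$ and $\Gamma=\{0\}\times\mathcal I$ with convex $\mathcal I$, the last line of (12) becomes

$$\dot z_o=\theta\,[\operatorname{proj}_{\mathcal I}(z_o+\kappa v)-z_o].$$

This is IA on the filtered voltage error with a limited current setpoint. For a curved $\Gamma$, the setpoint may leave the characteristic. The power coordinate then supplies the term $g$ in (13), which absorbs the drift $-\nabla g$ in (17).

**Remark 4.** An additive error $\xi(t)$ in the state equation adds $\nabla_xW^\top\xi$ to $\dot S$. Since $|\nabla_xW|$ is at most a constant times $|\chi|$, inequality (14) persists with $\alpha/4$ in place of $\alpha/2$ and an extra term proportional to $|\xi|^2$.

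### C. Role of the Convex Hull

Assumption 1 asks for designs at points that need not belong to $\Gamma$. Some such condition is unavoidable.

**Proposition 3.** There are a two-port unit and a monotone two-point set $\Gamma$ such that Assumption 1 holds for each point separately, but no controller assigns $\Gamma$.

*Proof.* Let $d_1=(1,0)^\top$, $d_2=(0,1)^\top$ and $\Gamma=\{(d_1,0),(d_2,0)\}$. For $u\in[0,1]$, consider

$$\dot x=-x+d,\qquad z=uQ_1(x-d_1)+(1-u)Q_2(x-d_2),$$

$$Q_1=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad Q_2=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.$$

The inputs $u=1$ and $u=0$ give (9) with $H_{\rm c}=\frac12(x-d_j)^\top Q_j(x-d_j)$, $R_{\rm c}=Q_j^{-1}\succ0$, $J_{\rm c}=0$ and $k=\mathbb I$.

Now take $x(0)=0$ and $d\equiv0$. For every input $u(\cdot)$, the two components of $z$ add up to $1$. The two supply rates $-d_1^\top z$ and $-d_2^\top z$ therefore add up to $-1$. The sum of two nonnegative storages cannot decrease at this rate forever. ∎

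We now identify the exact requirement for bounded signals. Let $\mathcal U$ and $\mathcal D$ be compact. Let $\mathcal X$ be a compact set of states that is invariant under all measurable inputs with values in $\mathcal U\times\mathcal D$. A *strategy* is any causal rule that produces a measurable $u(\cdot)$ from $x(0)$ and $d(\cdot)$.

The *deficit* $\delta(\Gamma)$ is the infimum of the real numbers $\delta$ for which some strategy and some constant $B$ achieve

$$\int_0^t\big[(d-\bar d)^\top(z-\bar z)+\delta\big]\,{\rm d}t'\ge-B\tag{20}$$

for all $t\ge0$, $x(0)\in\mathcal X$, admissible $d(\cdot)$ and $\bar o\in\Gamma$. It measures the power leak that must be tolerated in the passivity inequality. For a single point we write $\delta(o)$.

**Theorem 2.** In this bounded setting, every compact $\Gamma$, monotone or not, satisfies

$$\delta(\Gamma)=\max_{p=(o,w)\in\mathcal K}\big[\delta(o)-g(p)\big].\tag{21}$$

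In particular, passivity on all of $\Gamma$ can be achieved with an arbitrarily small leak if and only if $\delta(o)\le g(p)$ on $\mathcal K$.

*Proof.* All signals are bounded, say $|(z,d,-1)|\le c$. Hence $\delta(o)$ is finite and Lipschitz on $\mathcal O$, and the maximum $\delta^*$ in (21) exists.

Suppose (20) holds on $\Gamma$. Since $s$ is affine, the same strategy gives $\int_0^t[s(p)+\delta]\ge-B$ for every fixed $p\in\mathcal K$. By (4), $\delta(o)\le\delta+g(p)$. Thus $\delta(\Gamma)\ge\delta^*$.

Conversely, fix $\epsilon>0$ and a finite $\epsilon$-net of $\mathcal K$. Each net point $q$ has a strategy with

$$\int_0^t[s(q)+\delta^*+\epsilon]\ge-B,$$

and one $B$ serves the whole net. Fix $\tau,\kappa>0$ and $p_0\in\mathcal K$. On $T_j=[j\tau,(j+1)\tau)$, restart the strategy of a net point nearest to $p_j$. Then update

$$p_{j+1}=\operatorname{proj}_{\mathcal K}(p_j+\kappa F_j),\qquad F_j=\int_{T_j}(z,d,-1)\,{\rm d}t .$$

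By construction,

$$\int_{T_j}s(p_j)\ge-B-\tau\big(\delta^*+(1+c)\epsilon\big).$$

The projection is nonexpansive, so (5) gives

$$|p_{j+1}-\bar p|^2\le|p_j-\bar p|^2+2\kappa\int_{T_j}[s(\bar p)-s(p_j)]+\kappa^2c^2\tau^2 .$$

Summing over $j<N$, with $D$ the diameter of $\mathcal K$, yields

$$\int_0^{N\tau}s(\bar p)\ge-\frac{D^2}{2\kappa}-N\tau\Big[\delta^*+(1+c)\epsilon+\frac B\tau+\frac{\kappa c^2\tau}2\Big].$$

An incomplete last interval contributes a bounded amount. Choosing $\epsilon$ small, then $\tau$ large, and then $\kappa$ small proves $\delta(\Gamma)\le\delta^*$. ∎

**Remark 5.** Applying (21) to finite subsets of $\Gamma$ shows that $\delta(o)\le g(p)$ is necessary for assignability. Theorem 1 meets this condition through $\delta(o)\le0\le g(p)$. Its additional regularity removes both the leak and the bound on the signals. We do not claim that the infimum in Theorem 2 is always attained.

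### D. One-Port Converters

Consider (6) with $m=1$, $(d,z)=(-V,I)$ and $H=\frac12x^\top Qx$, where $Q\succ0$. At fixed duty ratio, the system matrix and the output admittance are

$$A(u)=[J(u)-R(u)]Q,\qquad Y_u({\rm j}\omega)=k^\top Q({\rm j}\omega\mathbb I-A)^{-1}k .$$

**Assumption 2.** For the duty ratios considered, $A(u)$ is Hurwitz and $Y_u$ is strictly positive real. That is, $\operatorname{Re}Y_u({\rm j}\omega)>0$ for all $\omega$, and $\lim_{\omega\to\infty}\omega^2\operatorname{Re}Y_u({\rm j}\omega)>0$.

We have $\operatorname{Re}Y_u=|R^{1/2}Q({\rm j}\omega\mathbb I-A)^{-1}k|^2$. The assumption therefore holds for every topology with $R(u)\succ0$ and $k(u)\ne0$.

An *arc of steady states* is a continuous, piecewise $C^1$ family $(u_\lambda,x_\lambda,d_\lambda,z_\lambda)$, $\lambda\in[0,1]$, of steady states of (6) with $u_\lambda\in\mathcal U$ and $\lambda\mapsto(d_\lambda,z_\lambda)$ injective. Let $\Gamma$ be the set of its port values. We extend the family as a constant beyond each end.

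On a monotone subset of $\mathbb R^2$, the sum $d+z$ is injective. A monotone arc can therefore be oriented so that $d_\lambda+z_\lambda$ is strictly increasing on $[0,1]$. Then $d_\lambda$ and $z_\lambda$ are both nondecreasing.

Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and let $\operatorname{dz}\lambda=\lambda-\operatorname{proj}_{[0,1]}\lambda$.

**Theorem 3.** Under Assumption 2, an arc of steady states can be assigned if and only if it is monotone. With the orientation above, it is assigned by

$$u=u_\lambda,\qquad\dot v=d-d_\lambda-v,\qquad\dot\lambda=\nu\,[\operatorname{sat}(v/M)-\operatorname{dz}\lambda]\tag{22}$$

for all sufficiently large $M$ and sufficiently small $\nu>0$. This controller measures only the bus voltage.

*Proof.* Necessity is Proposition 2. For sufficiency, let $\varepsilon=d-d_\lambda$, $y=z-z_\lambda$ and, in this proof, $\chi=(x-x_\lambda,v)$. Primes denote derivatives in $\lambda$. Then

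$$\dot\chi=\mathcal A\chi+\mathcal B\varepsilon-q\dot\lambda,\qquad y=\mathcal C^\top\chi,$$

where

$$\mathcal A=\operatorname{diag}(A,-1),\qquad\mathcal B=(k,1),\qquad\mathcal C=(Qk,0),\qquad q=(x_\lambda',0).$$

**Frozen storage.** We use the Meyer–Kalman–Yakubovich lemma [22, Lemma 3.5.4]. It states that a realization with Hurwitz $\mathcal A$, no feedthrough and a strictly positive real transfer function, whether minimal or not, admits a matrix $P$ with

$$P\succ0,\qquad\mathcal A^\top P+P\mathcal A\prec0,\qquad P\mathcal B=\mathcal C.\tag{23}$$

A solution $P_0$ at one value of $\lambda$ extends to a neighborhood as

$$P_0+\frac{\varrho\mathcal B^\top+\mathcal B\varrho^\top}{|\mathcal B|^2}-\frac{(\varrho^\top\mathcal B)\,\mathcal B\mathcal B^\top}{|\mathcal B|^4},\qquad\varrho=\mathcal C-P_0\mathcal B .$$

The conditions (23) are convex in $P$. A partition of unity therefore gives a continuous, piecewise $C^1$ solution $P(\lambda)$, which we keep constant beyond each end. By compactness, $P\succeq4\alpha\mathbb I$ and $\chi^\top P\mathcal A\chi\le-\alpha|\chi|^2$ for some $\alpha>0$.

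**Storage for an operating point.** Fix $\bar\lambda\in[0,1]$ with port values $(\bar d,\bar z)$. Let $G=Y_{u_\lambda}(0)=-k^\top QA^{-1}k>0$, and define

$$a=d_\lambda-\bar d,\qquad b=z_\lambda-\bar z,\qquad\varphi=Ga+b,\qquad\ell=(aA^{-\top}Qk,\ \varphi).$$

Monotonicity gives $ab\ge0$ and $\varphi\operatorname{dz}\lambda\ge0$. Direct substitution gives

$$\ell^\top(\mathcal A\chi+\mathcal B\varepsilon)=ay+b\varepsilon-\varphi v.\tag{24}$$

With $\Phi=\int_{\bar\lambda}^\lambda\varphi$, set

$$S=\tfrac12\chi^\top P\chi+\ell^\top\chi+\int_{\bar\lambda}^\lambda\ell^\top q+\frac M\nu\Phi+\tfrac12(\operatorname{dz}\lambda)^2 .$$

**Dissipation.** The supply rate is $\bar s=(\varepsilon+a)(y+b)$. By (22)–(24), almost everywhere,

$$\begin{aligned}
\dot S\le{}&\bar s-ab-M\varphi\operatorname{dz}\lambda-\alpha|\chi|^2+\varphi\,[M\operatorname{sat}(v/M)-v]\\
&+\dot\lambda\,\big[(\ell'-Pq)^\top\chi+\tfrac12\chi^\top P'\chi\big]+\dot\lambda\operatorname{dz}\lambda .
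\end{aligned}$$

Products with $\dot\lambda$ are read as zero when $\dot\lambda=0$. Break points of the arc are met with $\dot\lambda\ne0$ at only countably many times.

Let $c$ bound $|\varphi|$, $|\ell'-Pq|$ and $\frac12\|P'\|$, uniformly in $\lambda$ and $\bar\lambda$. Take $M\ge1$. The three remaining terms are estimated as follows.

- We have $|M\operatorname{sat}(v/M)-v|\le v^2/(4M)$.
- The bracket in the second line vanishes outside $[0,1]$. Inside, $|\dot\lambda|\le\nu\min\{1,|\chi|\}$, so its product with $\dot\lambda$ is at most $2c\nu|\chi|^2$.
- We have $\dot\lambda\operatorname{dz}\lambda\le\frac\nu2[v^2-(\operatorname{dz}\lambda)^2]$.

For $M\ge c/\alpha$ and $\nu(2c+\frac12)\le\alpha/4$, we obtain (2) with

$$\psi=\frac\alpha2|\chi|^2+\frac\nu2(\operatorname{dz}\lambda)^2 .$$

**Definiteness.** The function $a+b$ is nondecreasing, vanishes at $\bar\lambda$, and has a Lipschitz constant $\Lambda$. Therefore

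$$\int_{\bar\lambda}^\lambda(a+b)\ge\frac{(a+b)^2}{2\Lambda}.$$

Since $ab\ge0$, the function $\varphi$ has the sign of $a+b$ and satisfies $|\varphi|\ge\min\{1,G\}\,|a+b|$. Also, $|\ell|$ is at most a constant times $|a+b|$. Consequently, both $|\ell|^2$ and $|\int_{\bar\lambda}^\lambda\ell^\top q|$ are at most constants times $\Phi$. Young's inequality gives

$$S\ge\alpha|\chi|^2+(M/\nu-\hat c)\,\Phi+\tfrac12(\operatorname{dz}\lambda)^2,$$

with $\hat c$ independent of $\bar\lambda$, $M$ and $\nu$. For $M/\nu>\hat c$, the function $S$ is radially unbounded and positive definite about the equilibrium $\chi=0$, $\lambda=\bar\lambda$.

Finally, $\psi\equiv0$ and $(d,z)\equiv(\bar d,\bar z)$ imply $\lambda\in[0,1]$ and $(d_\lambda,z_\lambda)=(\bar d,\bar z)$. Injectivity gives $\lambda=\bar\lambda$. ∎

## VI. Example

We apply (12) to the buck converter of [1], now with a bounded input and a steady-state current limit. The calculation is analytical. The values in [1] are $R_{\rm t}=0.2\,\Omega$, $L_{\rm t}=1.8\,\mathrm{mH}$ and the assigned damping $r_1=1\,\Omega$. With base impedance $1\,\Omega$ and time base $1.8\,\mathrm{ms}$,

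$$\dot I=-0.2I-V+u,\qquad u\in[0,U],\qquad d=V^*-V,\qquad z=I .$$

For $V_{\max}>V^*$, let $\Gamma$ be the polygonal line through the $(V,I)$-points

$$(V_{\max},-I_{\rm m}),\qquad(V^*,-I_{\rm m}),\qquad(V^*,I_{\rm m}),\qquad(0,I_{\rm m}).$$

It holds the voltage at $V^*$ until the current reaches $\pm I_{\rm m}$. The product $dz$ is affine on each segment, so $\mathcal K$ is a tetrahedron.

Assume that $V+0.2I\in[0,U]$ at the four vertices, and hence on $\mathcal O$. The saturated version of the IDA-PBC law of [1] is

$$\beta=\operatorname{proj}_{[0,U]}\big(V^*-d_o+0.2z_o-0.8y\big),\qquad y=I-z_o .$$

It gives $\dot I=-\rho y+\varepsilon$ with a state-dependent $\rho\in[0.2,1]$. Thus Assumption 1 holds.

Take $W=\frac12y^2+\frac14(v-y)^2$. Its gradient in $o$ is linear, so no cut-off is needed and we set $\theta\equiv1$. The computation leading to (19) gives

$$\dot S\le s(\bar p)-g-\rho y^2-\tfrac12(v-y)(v-\rho y)+\frac\kappa4\Big[y^2+\big(\tfrac52v-\tfrac32y\big)^2\Big].$$

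For $\kappa=1/4$, this reads

$$\dot S\le s(\bar p)-g-\tfrac1{64}\big[(96\rho-13)y^2-(2+32\rho)vy+7v^2\big].$$

The bracket is positive definite at $\rho=0.2$ and at $\rho=1$. It is affine in $\rho$ and hence uniformly positive definite in between. The storage (13) is positive definite because $W\ge v^2/6$ and $1/6>\kappa/2$. The controller therefore assigns $\Gamma$.

By Proposition 1 and Remark 1, every connected microgrid of such units with a common $V_{\max}$ and the two-tier loads of Section III-B has a globally asymptotically stable equilibrium. This includes overload and references that cannot all be met.

On the constant-voltage edge of $\mathcal K$, the setpoint obeys $\dot z_o=\kappa v$ as long as $|I|\le I_{\rm m}$ and $|z_o+\kappa v|\le I_{\rm m}$. This is an integral gain of about $139\,\mathrm{A/(V\,s)}$. The unconstrained design in [1] uses the value $500$, so the certified gain is of the same order.

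## VII. Conclusion

Regular, strictly damped IDA-PBC designs on the convex hull of a compact monotone characteristic can be merged into one controller that is globally passive on the whole characteristic. Voltage regulation, droop and steady-state current limiting are thereby obtained from one construction, for nonlinear and multi-port units with constrained inputs. For bounded signals and up to an arbitrarily small leak, the minimax formula (21) states exactly what such a merger requires. For one-port converters under Assumption 2, monotonicity of the arc of steady states is enough.

Open questions are whether the leak in Theorem 2 can be removed under weaker regularity, how fast the setpoint can be allowed to move, and how the construction extends to loads that are not passive.
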